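\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\olim}{\overline{\lim}}
\DeclareMathOperator*{\ulim}{\underline{\lim}}
\newcommand{\eqd}{\overset{\mathcal D}{=}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\tT}{\widetilde T}
\newcommand{\tZ}{\widetilde Z}
\numberwithin{equation}{section}

\begin{document}

\title{On the Saturation Rule for Queueing Networks with Infinite Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The saturation rule of Baccelli and Foss decides the stability of a monotone separable network from the time it needs to clear a large batch of customers. It requires a stationary ergodic input with finite means. We determine what becomes of the rule when no moments are assumed. If the inter-arrival times have infinite mean and are independent of the service requirements, then the load is either zero or infinite, and the network is stable exactly when it is zero. The proof rests on a ratio ergodic theorem that extends Kesten's trichotomy to any two independent non-negative ergodic sequences with infinite means. Without independence the rule fails. For networks in which an extra customer never shortens the clearing time, a load below $1/4$ still guarantees stability, and the constant $1/4$ is sharp. Finally, we prove an inequality comparing the single server and infinite server queues for arbitrary arrival times. It implies that, for iid service requirements and independent ergodic inter-arrival times with infinite mean, all networks of the kind just described obey the stability criterion found by Foss and Glynn for the infinite server queue.
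\end{abstract}

Keywords: Saturation rule, maximum dater, infinite mean distributions, ratio ergodic theorem, infinite server queue

\section{Introduction}\label{S:In}

The stability theory of queues with stationary ergodic input is built on a comparison of two means. For the $G/G/1$ queue with service times $s_n$ and inter-arrival times $t_n$, R.M.~Loynes (1962) proved stability when $\E s_1<\E t_1$ and instability when $\E s_1>\E t_1$. The {\it saturation rule} of F.~Baccelli and S.~Foss (1995) extends this to all monotone separable networks, a class that includes multi-server queues, tandem queues, generalized Jackson networks and max-plus linear networks. One releases $n$ customers into the empty network at once, and compares the time needed to clear them with the time that $n$ customers take to arrive. With finite means, the ratio of these two times converges, and the stability threshold for the limit is $1$.

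S.~Foss and P.W.~Glynn (2025) took up the case of infinite means for the infinite server queue. Let the service times be independent and identically distributed (iid) with tail $\bar F$, and independent of a stationary ergodic arrival stream. They showed that the queue is stable if and only if
\begin{equation}\label{FG}
   \sum_{n=1}^\infty \bar F(\tT_n)<\infty \quad\text{a.s.},
\end{equation}
where $\tT_n$ is the time between the arrivals of customers $-n$ and $0$. They then contrasted \eqref{FG} with the single server queue. That comparison is restricted to renewal arrivals, because it relies on the theory of random walks with undefined mean, due to H.~Kesten (1970) and K.B.~Erickson (1973). To our knowledge, no corresponding theory has been available for general stationary ergodic input, even for one server.

This paper develops such a theory for monotone separable networks. We define the {\it load} $\rho$ to be the upper limit of the ratio in the saturation rule. In Section~\ref{S:Loynes}, arrivals and services may depend on each other arbitrarily. The network is unstable when $\rho>1$. If an extra customer never shortens the clearing time, it is stable when $\rho<1/4$; see Theorem~\ref{thm1}. The gap cannot be closed. For each $\rho\in[1/4,1)$, Theorem~\ref{thm2} gives two networks with the same input and the same clearing times, only one of which is stable.

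Our main results concern arrivals that are independent of the service requirements. Section~\ref{S:Ratio} shows that the ratio of an ergodic subadditive process to an independent ergodic sum with infinite mean has upper limit $0$ or $\infty$; see Theorem~\ref{thm3}. For sums divided by deterministic sequences, results of this kind go back to W.~Feller (1946), D.~Tanny (1974) and J.~Aaronson (1981). The Kesten--Erickson theory has been extended to continued-fraction mixing sequences by J.~Aaronson, M.~Thaler and R.~Zweim\"uller (2005), and to countable Markov modulation by G.~Alsmeyer and F.~Buckmann (2018). Theorem~\ref{thm3} requires the two processes to be independent of each other, but it needs no mixing or regenerative structure.

In Section~\ref{S:Indep} we deduce that, for independent arrivals with $\E t_1=\infty$, every monotone separable network has $\rho\in\{0,\infty\}$. It is stable if and only if $\rho=0$, and then a positive fraction of the customers find it empty; see Theorem~\ref{thm4}. For such input, Theorem~\ref{thm5} also classifies work-conserving systems with finitely many servers into the analogs of positive recurrence, null recurrence and transience.

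The final section returns to the comparison of one server with infinitely many. For arbitrary arrival times and iid service times, a server of speed $1+\epsilon\le 2$ is found busy at most $57/\epsilon$ times as often, in expectation, as the infinite server queue; see Theorem~\ref{thm6}. This leads to explicit stability tests in Theorem~\ref{thm7}. In particular, when $\E t_1=\infty$, condition \eqref{FG} is necessary and sufficient for the stability of $G/GI/c$ for every $1\le c\le\infty$.

\section{The Loynes Construction for Monotone Separable Networks}\label{S:Loynes}

We use the framework of F.~Baccelli and S.~Foss (1995). Customer $n$ arrives at time $T_n$, with $T_n\le T_{n+1}$, and carries a mark $\xi_n$ describing its service and routing requirements. For $m\le n$, let $D_{m,n}<\infty$ be the time at which the network finishes its work when it is fed only by customers $m,\dots,n$. This is a measurable function of $((T_l,\xi_l):m\le l\le n)$, and the function depends on $m,n$ only through $n-m$. Throughout, the network is {\it monotone separable}, meaning that for all arrival times and marks:
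\begin{enumerate}[label=(N\arabic*),leftmargin=4em]
   \item $D_{m,n}\ge T_n$;
   \item $D_{m,n}$ is non-decreasing in $(T_m,\dots,T_n)$;
   \item adding a constant to all arrival times adds that constant to $D_{m,n}$;
   \item if $m\le l<n$ and $D_{m,l}\le T_{l+1}$, then $D_{m,n}=D_{l+1,n}$.
\end{enumerate}
The {\it clearing time} $Z_{m,n}\ge 0$ is the value of $D_{m,n}$ when customers $m,\dots,n$ all arrive at time $0$. It depends only on the marks. We write $s_n=Z_{n,n}$ for the time that customer $n$ would need if it were alone. Thus $Z_{m,n}=s_m+\cdots+s_n$ for one server, and $Z_{m,n}=\max(s_m,\dots,s_n)$ for infinitely many.

Put $T_0=0$ and $t_n=T_n-T_{n-1}$. In this section we assume only:
\begin{enumerate}[label=\textbf{A\arabic*.},leftmargin=4em]
   \item $((\xi_n,t_n):n\in\Z)$ is a stationary ergodic sequence, and $t_n>0$.
\end{enumerate}
The {\it maximum dater} of the network started empty is $X_n=D_{0,n}-T_n$. The following facts are due to Baccelli and Foss (1995, 2004). We include the short proof to make clear that it uses no moments.

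\begin{proposition}\label{p1}~
   \begin{enumerate}[label=\alph*)]
      \item $D_{m-1,n}\ge D_{m,n}\ge T_m+Z_{m,n}$.
      \item $D_{m,n}\le \max(D_{m,l},T_n)+Z_{l+1,n}$ for $m\le l<n$. In particular, $Z_{m,n}\le Z_{m,l}+Z_{l+1,n}$.
      \item Under A1, the sequence $X_n^*=\lim_{m\to-\infty}(D_{m,n}-T_n)$ is stationary, $X_n\eqd D_{-n,0}\nearrow X_0^*$, and $\PP(X_0^*<\infty)$ is $0$ or $1$.
   \end{enumerate}
\end{proposition}

\begin{proof}
   Move the arrival of customer $m-1$ back to $\min(T_{m-1},T_m-s_{m-1})$. This does not increase $D_{m-1,n}$, and by (N4) it turns $D_{m-1,n}$ into $D_{m,n}$. Moving all arrivals back to $T_m$ gives the second inequality of a). For b), postpone the arrivals of customers $l+1,\dots,n$ to time $\max(D_{m,l},T_n)$ and use (N2)--(N4). The limits in c) exist by a). By b), $X_1^*\le X_0^*+s_1$, so ergodicity gives the zero-one law.
\end{proof}

The network is called {\it stable} if $X_0^*<\infty$ a.s., and {\it unstable} otherwise. It is convenient to reverse time. For integers $a<b$, put
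\[ \tZ(a,b]=Z_{-b+1,-a},\qquad \tT(a,b]=T_{-a}-T_{-b},\qquad \tT_n=-T_{-n}, \]
with the value $0$ on empty intervals. By Proposition~\ref{p1}, $\tZ(a,b]$ is subadditive over adjacent intervals and non-decreasing in $b$.

Any integers $0=n_0<n_1<\cdots$ divide the past customers into batches. Part a) and repeated use of part b) give the pathwise bounds
\begin{equation}\label{batch}
   \sup_{n\ge0}\,[Z_{-n,0}-\tT_n]\ \le\ X_0^*\ \le\ \sup_{k\ge0}\Big[\sum_{l=0}^k\tZ(n_l,n_{l+1}]-\tT_{n_k}\Big].
\end{equation}
We define the {\it load} by
\[ \rho=\olim_{n\to\infty}\frac{Z_{-n,0}}{\tT_n}\in[0,\infty]. \]
Since $Z_{-n,1}\le Z_{-n,0}+s_1$ and $\tT_n\to\infty$, the shift does not increase $\rho$. Hence $\rho$ is a.s.~constant under A1. When $\E s_1$ and $\E t_1$ are finite, it is the load of the classical saturation rule.

We say that the network has {\it no cancellation} if $Z_{m,n}\le Z_{m,n+1}$ for all $m\le n$. This holds, for example, for first-in first-out (FIFO) queues with any number of servers and for tandems of single server queues.

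\begin{theorem}\label{thm1}
   Assume A1.
   \begin{enumerate}[label=\alph*)]
      \item If $\rho>1$, the network is unstable.
      \item If $\rho<1$ and $\E t_1<\infty$, the network is stable.
      \item If $\rho<1/4$ and there is no cancellation, the network is stable.
   \end{enumerate}
\end{theorem}

\begin{proof}
   Part a) follows from the lower bound in \eqref{batch}.

   For b), note that $\olim \tZ(0,n]/n=\rho\,\E t_1$. Choose $\gamma,\gamma'$ with $\rho\,\E t_1<\gamma<\gamma'<\E t_1$. For $M$ large, the events
   \[ A_i=\{\tZ(i,i+k]\le\gamma k+M\ \text{for all } k\ge1\} \]
   have positive probability. Fix an integer $L>M/(\gamma'-\gamma)$, and for $k\ge1$ let $n_k$ be the $kL$'th positive index $i$ at which $A_i$ occurs. Then $\tZ(n_l,n_{l+1}]\le\gamma'(n_{l+1}-n_l)$ for $l\ge1$, and $n_{k+1}/n_k\to1$ by the ergodic theorem. So the $k$'th term on the right of \eqref{batch} is at most $\tZ(0,n_1]+\gamma' n_{k+1}-\tT_{n_k}$, which tends to $-\infty$.

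   For c), choose a (random) $k_0$ such that $Z_{-n,0}\le\tT_n/4$ whenever $\tT_n>2^{k_0}$. The first batch consists of the customers $-n\le 0$ with $\tT_n\le2^{k_0}$. For $k\ge k_0$, those with $2^k<\tT_n\le2^{k+1}$, if there are any, form the batch of level $k$. If $-n$ is the earliest customer of this batch, then the absence of cancellation bounds its clearing time by $Z_{-n,0}\le2^{k-1}$. Since $\sum_{l\le k}2^{l-1}\le 2^k$, no term on the right of \eqref{batch} exceeds the clearing time of the first batch.
\end{proof}

We next show that $1/4$ is the correct constant in c). Consider a machine that serves one batch of consecutive customers at a time. A batch may be of any size, it can start once all its members have arrived, and its duration is the largest service time $s_i$ among them; see C.-Y.~Lee and R.~Uzsoy (1999). Let $D_{m,n}$ be the earliest completion time over all ways of dividing $m,\dots,n$ into consecutive batches, served in order. We call this network the {\it batch machine}.

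Properties (N1)--(N3) are clear. Deleting customers from a schedule does not delay it, so $D_{m,n}\ge D_{m',n'}$ when $m\le m'\le n'\le n$. If $D_{m,l}\le T_{l+1}$, then optimal schedules for $m,\dots,l$ and for $l+1,\dots,n$ can be concatenated, which gives (N4). The clearing times are $Z_{m,n}=\max(s_m,\dots,s_n)$, exactly as for the infinite server queue.

The next argument is the classical lower bound for doubling strategies in online bidding; see M.~Chrobak and C.~Kenyon-Mathieu (2006).

\begin{proposition}\label{p2}
   For each $r\in(1/4,1)$ there is a finite set $P\subset[1,\infty)$ with the following property. If, for each $x\in P$, a customer with service time $rx$ arrives at time $-x$, then the batch machine does not finish before time $1$.
\end{proposition}

\begin{proof}
   By scaling, it suffices to find a set $P$ for which the machine cannot finish by time $0$. Choose $q>1$ with $u=r/q>1/4$, and let $P=\{1,q,\dots,q^{L-1}\}$.

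   A schedule with $m$ batches is described by powers of $q$, say $1=y_0<\cdots<y_m=q^L$. The batch $P\cap[y_k,y_{k+1})$ is ready at time $-y_k$ and has duration $uy_{k+1}$. Put $\sigma_k=y_1+\cdots+y_k$, with $\sigma_0=0$. If the schedule finishes by time $0$, then
   \begin{equation}\label{bid}
      u\sigma_{k+1}\le y_k,\qquad 0\le k<m.
   \end{equation}
   Let $v_k=\sigma_{k-1}/\sigma_k\in[0,1)$. For $1\le k<m$, \eqref{bid} says that $v_{k+1}\ge u/(1-v_k)$, and therefore $v_{k+1}\ge\max(u,4uv_k)$. Hence $u(4u)^{m-2}<1$ when $m\ge2$, so $m\le m_0$ for some $m_0$ depending only on $u$. But \eqref{bid} also gives $y_{k+1}\le y_k/u$, so $q^L\le u^{-m_0}$. This fails when $L$ is large.
\end{proof}

\begin{theorem}\label{thm2}
   For each $r\in[1/4,1)$ there is an input satisfying A1 for which the infinite server queue and the batch machine both have load $\rho=r$, the former is stable, and the latter is unstable.
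\end{theorem}

\begin{proof}
   Choose $r_j\in(1/4,1)$ with $r_j\to r$, and let $P_j$ be the corresponding sets from Proposition~\ref{p2}. The input is a concatenation of blocks. A block of type $j$ has one customer for each $x\in P_j$. This customer has service time $r_ja_jx$ and arrives $a_jx$ time units before the first customer of the next block. The scales $a_j$ are chosen below. The types are iid, with probabilities $p_j>0$ satisfying $\sum_jp_j|P_j|<\infty$. The mean number of customers per block is then finite, so $((s_n,t_{n+1}):n\in\Z)$ has a stationary ergodic version. In this version, the blocks preceding the block of customer $0$ still have iid types with law $(p_j)$.

   Let $\mathcal B_j$ be the most recent of these blocks whose type is at least $j$. Choose $h_j\ge1$ so that, with probability at least $1-2^{-j}$, there are at most $h_j$ blocks between $\mathcal B_j$ and the block of customer $0$. This choice does not involve the scales. Now put $a_1=1$ and
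   \[ a_j=j\,h_j\max_{i<j}\,(a_i\max P_i),\qquad j\ge2. \]
   Let $-u_j$ be the time at which the block following $\mathcal B_j$ begins. By the Borel--Cantelli lemma, $u_j\le a_j/j+O(1)$ a.s., so $u_j/a_j\to0$.

   The batch machine, fed by $\mathcal B_j$ alone, finishes no earlier than $a_j-u_j$. Hence $X_0^*\ge a_j-u_j\to\infty$, and the machine is unstable.

   For both networks, $\rho=\olim s_{-n}/\tT_n$, because $\tT_n\nearrow\infty$. A customer $-n$ in a preceding block of type $j$ has $s_{-n}\le r_j\tT_n$, and the service times within any finite set of types are bounded. So $\rho\le r$. The customers of $\mathcal B_j$ show that $\rho\ge r$. Finally, the infinite server queue has $X_0^*=\sup_{n\ge0}[s_{-n}-\tT_n]$, which is finite since $r<1$.
\end{proof}

\begin{remark}
   The two networks in Theorem~\ref{thm2} share the entire array $(Z_{m,n})$ and the same arrival times. So under A1 alone, no rule based on these data can decide stability, however the load is defined.
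\end{remark}

\section{A Ratio Theorem for Independent Stationary Processes}\label{S:Ratio}

In this section, $Y=(Y(a,b])$ and $V=(V(a,b])$ are arrays of finite non-negative random variables (rv's), indexed by integers $a\le b$ and vanishing when $a=b$. We make the following standing assumptions.
\begin{itemize}
   \item $Y$ and $V$ are independent, and each is stationary and ergodic under the shift $(a,b]\mapsto(a+1,b+1]$.
   \item For $a\le b\le c$, we have $Y(a,c]\le Y(a,b]+Y(b,c]$ and $V(a,c]\ge V(a,b]+V(b,c]$.
   \item $\sup_{k\ge1}\E V(0,k]/k=\infty$.
\end{itemize}
For example, $V$ may consist of the partial sums of a non-negative ergodic sequence with infinite mean. It may also be deterministic, with $V(a,a+n]=b_n$ and $b_n/n\nearrow\infty$. No integrability is required of $Y$. Non-integer endpoints are rounded down.

The array $V$ is monotone under inclusion of intervals. Splitting $j$ into residue classes modulo $k$ gives
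\begin{equation}\label{pack}
   \sum_{j=a}^{b-k}V(j,j+k]\le k\,V(a,b].
\end{equation}
The ergodic theorem, applied to truncations of $V(j,j+k]$, then shows that for all real $c<d$,
\begin{equation}\label{super}
   V(cn,dn]/n\to\infty\quad\text{a.s.}
\end{equation}

\begin{theorem}\label{thm3}
   Under the standing assumptions, exactly one of the following holds.
   \begin{enumerate}[label=(\roman*)]
      \item For all real $c<d$, $\ \lim_{n\to\infty} Y(0,n]/V(cn,dn]=0$ a.s.
      \item For all real $c<d$, $\ \olim_{n\to\infty} Y(0,n]/V(cn,dn]=\infty$ a.s.
   \end{enumerate}
\end{theorem}

\begin{proof}
   Independence allows us to shift $Y$ and $V$ separately. Realize them on spaces $\Omega$ and $\Omega'$ with invertible ergodic shifts $\theta$ and $\vartheta$, and let $\PP$ be the product measure. Given an event $G\subset\Omega\times\Omega'$, call $(i,j)\in\Z^2$ {\it good} if $(\theta^i\omega,\vartheta^j\omega')\in G$. We use two standard facts.
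   \begin{enumerate}[label=(E\arabic*),leftmargin=4em]
      \item For a fixed non-degenerate rectangle $R$ with sides parallel to the axes, the proportion of good points in $nR\cap\Z^2$ tends to $\PP(G)$ a.s.
      \item For fixed $c<d$, the proportion of $j\in(cn,dn)$ such that $(0,j)$ is good tends to $\PP(G\mid\omega)$ a.s.
   \end{enumerate}
   For rectangles with a corner at the origin, (E1) is the two-parameter ergodic theorem for bounded functions; see N.~Dunford (1951). The general case follows by addition and subtraction. Fact (E2) is Birkhoff's theorem on $\Omega'$.

   \smallskip
   {\it Step 1: changing the window.} Let $K\ge1$ be an integer and let
   \[ Q_K=\olim_{n\to\infty}\frac{Y(0,n]}{V(-Kn,Kn]}. \]
   We claim that if $\PP(Q_K<\lambda)>0$, then for all $c<d$,
   \begin{equation}\label{window}
      \olim_{n\to\infty}\frac{Y(0,n]}{V(cn,dn]}\le N\lambda\quad\text{a.s.},\qquad\text{where } N=\lceil 8K/(d-c)\rceil.
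   \end{equation}
   From $Y(0,n]\le Y(0,1]+Y(1,n]$ and \eqref{super}, we get $Q_K(\omega,\omega')\le Q_K(\theta\omega,\omega')$. Since $\theta$ is ergodic, $Q_K$ is a.s.~a function of $\omega'$ alone. As $M\to\infty$, the events
   \[ G_M=\{Y(0,k]\le\lambda V(-Kk,Kk]+M\ \text{for all } k\ge1\} \]
   increase to an event containing $\{Q_K<\lambda\}$. So for almost every $\omega$ there is an integer $M$ with $\PP(G_M)>0$ and $\PP(G_M\mid\omega)>0$. Take $G=G_M$.

   By (E1) and (E2), for all large $n$ there are good points $(i_l,j_l)$, $0\le l<N$, such that $i_0=0$, such that $ln/N<i_l<(l+1)n/N$ for $l\ge1$, and such that every $j_l$ lies in the middle half of $(cn,dn)$. Put $i_N=n$. Then $K(i_{l+1}-i_l)\le 2Kn/N\le(d-c)n/4$, and so
   \[ Y(i_l,i_{l+1}]\le\lambda V(cn,dn]+M. \]
   Summing over $l$ proves \eqref{window}.

   \smallskip
   {\it Step 2: a finite bound improves to zero.} Suppose that for some constant $\Lambda<\infty$ we have $\olim Y(0,n]/V(0,n]<\Lambda$ a.s. We claim that this upper limit is $0$ a.s.

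   Fix $\delta\in(0,1/8)$, and choose $M$ so large that
   \[ G=\{Y(0,1]\le M,\ \text{and } Y(0,k]\le\Lambda V(0,k]+M\ \text{for all } k\ge1\} \]
   has probability greater than $1-\delta$. By Markov's inequality, the event $\{\PP(G\mid\omega)>1/2\}$ has probability at least $1-2\delta$. We work on this event and take $n$ large.

   Let $h=\lceil n/2\rceil$. Call $i\in[0,n)$ a {\it cut point} if $(i,j)$ is good for at least half of the $j\in[0,h)$. By (E2), $0$ is a cut point. By (E1), fewer than $\delta nh$ points of $[0,n)\times[0,h)$ fail to be good, so fewer than $2\delta n$ indices fail to be cut points.

   The cut points divide $(0,n]$ into pieces $(i,i+k]$, where $i$ is a cut point and $i+1,\dots,i+k-1$ are not. Each piece has length $k\le2\delta n+1\le n/2$. Since $k\le2(k-1)$ for $k\ge2$, the pieces with $k\ge2$ have total length at most $4\delta n$.

   For a piece with $k=1$, we have $Y(i,i+1]\le M$. For a piece with $k\ge2$, \eqref{pack} gives $\sum_{j=0}^{h-1}V(j,j+k]\le kV(0,n]$. Hence there is a good point $(i,j)$ with $V(j,j+k]\le2kV(0,n]/h$, and therefore
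   \[ Y(i,i+k]\le M+\frac{4\Lambda k}{n}\,V(0,n]. \]
   Adding up the pieces, we obtain
   \[ Y(0,n]\le Mn+16\Lambda\delta\,V(0,n]. \]
   In view of \eqref{super}, $\olim Y(0,n]/V(0,n]\le16\Lambda\delta$ with probability at least $1-2\delta$. Letting $\delta\to0$ proves the claim.

   \smallskip
   {\it Step 3.} Suppose that (ii) fails. Then $\PP(Q_K<\lambda)>0$ for some $K$ and some $\lambda<\infty$. Step 1, with $c=0$ and $d=1$, gives the hypothesis of Step 2. It follows that $Q_1=0$ a.s. We may now apply Step 1 with $K=1$ and arbitrarily small $\lambda$, which yields (i).
\end{proof}

We record two consequences of alternative (i).

\begin{proposition}\label{p3}
   Suppose that (i) holds.
   \begin{enumerate}[label=\alph*)]
      \item For integers $a<b$ and $K\ge1$,
      \[ \min_{an\le i<bn}Y(i,i+Kn]\big/V(0,n]\to0\quad\text{a.s.} \]
      \item If $Y$ is additive, then (i) also holds for the reversed arrays $Y(-b,-a]$ and $V(-b,-a]$.
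   \end{enumerate}
\end{proposition}

\begin{proof}
   Fix $\delta>0$, and let $H_i=\{Y(i,i+Kn]\le\delta V(0,n]\ \text{for all } n\ge m\}$. By (i) with $c=0$ and $d=1/K$, we have $\PP(H_0)\to1$ as $m\to\infty$. The sequence $(I(H_i):i\in\Z)$ is stationary, by independence. So its forward and backward averages converge to a common limit, which is positive a.s.~on $H_0$. On $H_0$, therefore, $H_i$ occurs for some $i\in[an,bn)$ once $n$ is large. This proves a).

   For b), note that $Y(-n,0]\le Y(i,i+2n]$ when $-2n\le i<-n$. By a), $Y(-n,0]/V(0,n]\to0$ a.s. So (ii) fails for the reversed arrays.
\end{proof}

The last result of this section turns an eventual inequality into one that holds from the start with positive probability. Its final step is the rising sun argument of F.~Riesz.

\begin{proposition}\label{p4}
   Let $V$ be additive, and let $z_k\ge0$ be constants such that $z_k/V(0,2^k]\to0$ a.s. Then
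   \[ \PP\big(V(0,2^k]\ge z_0+\cdots+z_k\ \text{for all } k\ge0\big)>0. \]
\end{proposition}

\begin{proof}
   Put $b_0=0$ and $b_n=2n\max\{z_k2^{-k}:2^k\le n\}$ for $n\ge1$. Then $z_0+\cdots+z_k\le b_{2^k}$. Also $b_n/n$ is non-decreasing, so $b_{j+n}\ge b_j+b_n$.

   We first show that $b_n/V(0,n]\to0$ a.s. Fix $\delta>0$, and choose $k_0$ so that the events
   \[ E_j=\{z_k\le\delta V(j,j+2^k]\ \text{for all } k\ge k_0\} \]
   have probability greater than $1/2$. For large $n$, $E_j$ occurs for at least $n/4$ of the indices $0\le j\le n/2$. If $k\ge k_0$ and $2^k\le n/2$, then \eqref{pack} gives $nz_k/4\le\delta2^kV(0,n]$, that is, $2nz_k2^{-k}\le8\delta V(0,n]$. If $n/2<2^k\le n$, then $2nz_k2^{-k}\le4z_k=o(V(0,n])$ by hypothesis. The terms with $k<k_0$ are $O(n)$, and so are negligible by \eqref{super}. This proves the assertion.

   Consequently $V(0,n]-b_n\to\infty$ a.s., and this sequence attains its minimum at some $j\ge0$. At such a $j$,
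   \[ V(j,j+n]\ge b_{j+n}-b_j\ge b_n\quad\text{for all } n\ge1. \]
   Some fixed $j$ satisfies $V(j,j+n]\ge b_n$ for all $n$ with positive probability. By stationarity, so does $j=0$.
\end{proof}

\section{Recurrence Structure under Independent Arrivals}\label{S:Indep}

We now strengthen A1 to:
\begin{enumerate}[label=\textbf{A\arabic*.},start=2,leftmargin=4em]
   \item A1 holds, and $(\xi_n:n\in\Z)$ is independent of $(t_n:n\in\Z)$.
\end{enumerate}
Each of the two sequences may still have arbitrary internal dependence. The next theorem is the saturation rule under A2. It applies to every monotone separable network, with or without cancellation.

\begin{theorem}\label{thm4}
   Assume A2.
   \begin{enumerate}[label=\alph*)]
      \item If $\E t_1=\infty$, then $\rho$ is $0$ or $\infty$, and the network is stable if and only if $\rho=0$.
      \item If $\E t_1=\infty$ and $\rho=0$, then $\PP(X_0^*\le t_1)>0$. Furthermore, $X_n=X_n^*$ for all large $n$ a.s., so that $X_n$ converges to $X_0^*$ in total variation.
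      \item If $\E t_1<\infty$ and $\inf_{n\ge1}\sup_x\PP(x\le T_n\le x+1)=0$, then the network is stable if and only if $\rho<1$.
   \end{enumerate}
\end{theorem}

\begin{proof}
   Let $\E t_1=\infty$, and apply Theorem~\ref{thm3} with $Y=\tZ$ and $V=\tT$. Recall that $Z_{-n,0}=\tZ(0,n+1]$, and note that $\tT(0,(n+1)/2]\le\tT_n\le\tT(0,n+1]$ for $n\ge1$. So $\rho=0$ under (i), and $\rho=\infty$ under (ii). In the latter case the network is unstable by Theorem~\ref{thm1}. By the zero-one law of Proposition~\ref{p1}, part a) now follows from b).

   For b), we choose batches that depend only on the marks. Put $n_0=0$ and $z_0=\tZ(0,4]$. For $k\ge1$, let
   \[ z_k=\min_{2^k\le i<2^{k+1}}\tZ(i,i+2^{k+2}], \]
   and let $n_k$ be the smallest minimizer. Since $n_{k+1}-n_k\le2^{k+2}$, we have $\tZ(n_k,n_{k+1}]\le z_k$. Since $n_k\ge2^k-1$, we have $t_1+\tT_{n_k}\ge\tT(-1,2^k-1]$. So \eqref{batch} shows that $X_0^*\le t_1$ on the event
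   \[ \{\tT(-1,2^k-1]\ge z_0+\cdots+z_k\ \text{for all } k\ge0\}. \]
   By part a) of Proposition~\ref{p3}, $z_k/\tT(0,2^k]\to0$ a.s. Conditionally on the marks, the $z_k$'s are constants and the law of $(t_n)$ is unchanged. Proposition~\ref{p4} and the stationarity of $(t_n)$ therefore show that the displayed event has positive probability.

   By ergodicity, there is a.s.~an index $j\ge0$ with $X_j^*\le t_{j+1}$. Then $D_{m,j}\le T_{j+1}$ for every $m\le j$, and (N4) gives $D_{m,n}=D_{j+1,n}$ for $m\le j<n$. Hence $X_n=X_n^*$ for $n>j$, proving b).

   For c), Theorem~\ref{thm1} leaves only the case $\rho=1$. Suppose that the network is then stable. The array $\Gamma(a,b]=\tZ(a,b]-\tT(a,b]$ is subadditive, and $\olim\Gamma(0,n]/n=0$. By \eqref{batch}, the stationary sequence $M_i=\sup_{k\ge0}\Gamma(i,i+k]$ is finite.

   We claim that $\Gamma(0,m]\ge-M_m$ a.s.~for each $m\ge1$. If not, then for some $\eta>0$ the events $H_i=\{\Gamma(i,i+m]+M_{i+m}\le-\eta\}$ have positive probability. On $H_i$, we have $\Gamma(i,n]\le-\eta$ for all $n\ge i+m$. Let $i_k$ be the $km$'th positive index at which $H_i$ occurs. Then $\Gamma(0,n]\le\Gamma(0,i_1]-k\eta$ for $n\ge i_k+m$. Since $i_k/k$ has a finite limit, this contradicts $\olim\Gamma(0,n]/n=0$.

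   Thus $-M_m\le\Gamma(0,m]\le M_0$. So there is an integer $K\ge 1$ such that, for all $m$,
   \[ \tfrac12\le\PP(|\tZ(0,m]-\tT_m|\le K)\le2K\sup_x\PP(x\le T_m\le x+1), \]
   where the last step uses independence. This contradicts the hypothesis of c).
\end{proof}

\begin{remark}
   Under A2 with $\E t_1=\infty$, multiplying all inter-arrival times by a positive constant does not affect stability. Independence is essential here. The single server queue with $s_n=rt_{n+1}$ has $\rho=r$ for any $r>0$. The hypothesis on $T_n$ in c) holds for every renewal stream with non-degenerate $t_1$.
\end{remark}

With finitely many servers we can also separate null recurrence from transience, and monotonicity is no longer needed. Let customer $n$ bring a total amount of work $s_n\ge0$, and let $W_n$ be the total work that it finds on arrival, with $W_0=0$. Suppose that work is removed at a rate between $c_1$ and $c_2$ whenever any is present, where $0<c_1\le c_2<\infty$. Then
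\begin{equation}\label{cons}
   (W_n+s_n-c_2t_{n+1})^+\le W_{n+1}\le(W_n+s_n-c_1t_{n+1})^+.
\end{equation}
This covers multi-class networks with one arrival stream, finitely many servers and any work-conserving discipline. Put $S_n=s_0+\cdots+s_{n-1}$.

\begin{theorem}\label{thm5}
   Assume \eqref{cons}, A2 with $\xi_n=s_n$, and $\E s_1+\E t_1=\infty$. Then exactly one of the following holds.
   \begin{enumerate}[label=\alph*)]
      \item $S_n/T_n\to0$ a.s. In this case $(W_n:n\ge0)$ is tight, and $\{n:W_n=0\}$ a.s.~has positive lower density.
      \item $S_n/T_n\to\infty$ a.s. In this case $W_n/S_n\to1$ and $W_n\to\infty$ a.s.
      \item $\ulim S_n/T_n=0$ and $\olim S_n/T_n=\infty$ a.s. In this case $W_n=0$ infinitely often a.s., but $W_n\to\infty$ in probability.
   \end{enumerate}
\end{theorem}

\begin{proof}
   If one of the means is finite, the ergodic theorem gives the limit in a) or b). If both are infinite, apply Theorem~\ref{thm3} to the two arrays of partial sums, once in each order. This proves the trichotomy for $S_n/T_n$.

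   In cases a) and c), we must have $\E t_1=\infty$. By Theorem~\ref{thm3} and part b) of Proposition~\ref{p3}, applied in both time directions,
   \begin{equation}\label{rev}
      \olim_{n\to\infty}\frac{s_{-1}+\cdots+s_{-n}}{\tT_n}=
      \begin{cases} 0&\text{in case a)},\\ \infty&\text{in case c)}.\end{cases}
   \end{equation}
   By induction, $W_n^{(c_2)}\le W_n\le W_n^{(c_1)}$, where
   \[ W_n^{(c)}=S_n-cT_n-\min_{0\le k\le n}(S_k-cT_k)\eqd\max_{0\le k\le n}\,[s_{-1}+\cdots+s_{-k}-c\tT_k] \]
   is the work found at a single server of speed $c$.

   In case a), the server of speed $c_1$ has load $0$, and $W_{n+1}^{(c_1)}\le c_1(X_n^*-t_{n+1})^+$ for its stationary maximum dater $X_n^*$. Part b) of Theorem~\ref{thm4} and the ergodic theorem give the conclusion. In case b), use $S_n-c_2T_n\le W_n\le S_n$. In case c), $\ulim(S_n-c_1T_n)=-\infty$, so $W_n^{(c_1)}=0$ infinitely often, while \eqref{rev} shows that $W_n^{(c_2)}\to\infty$ in probability.
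\end{proof}

\section{One Server versus Infinitely Many}\label{S:Comp}

To turn the condition $\rho=0$ into an explicit test, we compare the two extreme networks. The comparison involves finitely many customers and needs neither stationarity nor moments. Let $F$ be a distribution function on $[0,\infty)$, and let $\bar F=1-F$.

\begin{theorem}\label{thm6}
   Let customers $0,\dots,n$ arrive at deterministic times $T_0<\cdots<T_n$, with service times that each have distribution $F$. Let $0<\epsilon\le1$, and let $N_1$ be the number of customers who must wait at an initially empty FIFO server of speed $1+\epsilon$.
   \begin{enumerate}[label=\alph*)]
      \item Whatever the dependence among the service times,
      \[ \E N_1\le\frac{36}{\epsilon}\sum_{j=1}^n\min(1,g_j),\qquad\text{where } g_j=\sum_{i=0}^{j-1}\bar F(T_j-T_i). \]
      \item Let $N_\infty$ be the number of customers who find the initially empty infinite server queue (with unit speed) non-empty. If the service times are independent, then $\E N_1\le(57/\epsilon)\,\E N_\infty$.
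   \end{enumerate}
\end{theorem}

\begin{proof}
   All intervals $J=(a,b]$ below are integer intervals contained in $(0,n]$, and $T(J)=T_b-T_a$. Customer $b$ waits if and only if it is the right endpoint of an interval $J$ with
   \begin{equation}\label{heavy}
      \sum_{k\in J}s_{k-1}>(1+\epsilon)T(J).
   \end{equation}
   We use two elementary covering facts. Suppose that $w_k\ge0$, and that every interval $J$ in some family satisfies $\sum_{k\in J}w_k\ge c|J|$, where $c>0$. Then the family has at most $\sum_kw_k/c$ distinct right endpoints, as one sees by selecting disjoint intervals greedily from the right. Also, its union has at most $2\sum_kw_k/c$ points, because a minimal subcover covers no point more than twice.

   Let $B=\{j:g_j>1\}$, and call $J$ {\it ordinary} if $|J\cap B|\le|J|/4$. The intervals that are not ordinary have at most $4|B|$ right endpoints. For $y\ge0$, put
   \begin{align*}
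      \phi_k(y)&=\max\{|J|\min(1,y/T(J)):J\text{ is ordinary and } k\in J\},\\
      \nu_j(y)&=|\{0\le i<j:T_j-T_i<y\}|,
   \end{align*}
   where an empty maximum is $0$. Note that $\int\nu_j(y)\,F(dy)=g_j$.

   Let $m\ge1$ be an integer, and let $J=(a,b]$ be ordinary with $|J|\min(1,y/T(J))>4m$. Then $m<|J|/4$ and
   \[ \sum_{j=a+m}^b(T_j-T_{j-m})\le m\,T(J)<y|J|/4. \]
   So fewer than $|J|/4$ of these summands are at least $y$, and at least half of the $j\in J$ have $\nu_j(y)\ge m$. At least a quarter of the $j\in J$ therefore have both $\nu_j(y)\ge m$ and $j\notin B$. The second covering fact gives
   \[ |\{k:\phi_k(y)>4m\}|\le8\,|\{j\notin B:\nu_j(y)\ge m\}|. \]
   Now use $(\phi-4)^+\le4\sum_{m\ge1}I(\phi>4m)$, sum over $m$, and integrate with respect to $F$. We obtain
   \begin{equation}\label{phi}
      \sum_{k=1}^n\E(\phi_k(s_{k-1})-4)^+\le32\sum_{j\notin B}g_j.
   \end{equation}

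   Put $w_k=\phi_k(s_{k-1})I(s_{k-1}>t_k)$. If $J$ satisfies \eqref{heavy}, then $\sum_{k\in J}s_{k-1}I(s_{k-1}>t_k)>\epsilon T(J)$. If $J$ is also ordinary, it follows that
   \[ \sum_{k\in J}w_k\ge|J|\sum_{k\in J}\min(1,s_{k-1}/T(J))\,I(s_{k-1}>t_k)\ge\epsilon|J|. \]
   By the first covering fact, $N_1\le4|B|+\sum_kw_k/\epsilon$. Since $\bar F(t_k)\le\min(1,g_k)$, \eqref{phi} yields
   \[ \E N_1\le4|B|+\frac{4}{\epsilon}\sum_{k=1}^n\min(1,g_k)+\frac{32}{\epsilon}\sum_{j\notin B}g_j\le\frac{36}{\epsilon}\sum_{j=1}^n\min(1,g_j), \]
   proving a).

   For b), customer $j$ finds the infinite server queue non-empty with probability
   \[ 1-\prod_{i<j}F(T_j-T_i)\ge1-e^{-g_j}\ge(1-e^{-1})\min(1,g_j), \]
   and $36/(1-e^{-1})<57$.
\end{proof}

\begin{remark}
   The order $1/\epsilon$ cannot be improved. Let $\epsilon\le1/2$ and $T_j=j$, and let the service times be iid, equal to $2$ with probability $2\epsilon$ and to $1$ otherwise. The single server is overloaded, so $\E N_1\sim n$, whereas $\E N_\infty=2\epsilon n$.
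\end{remark}

We return to a general monotone separable network, and let $F$ be the distribution of $s_0=Z_{0,0}$. Erickson's function is
\[ U(x)=\frac{x}{\E\min(t_1,x)}\quad\text{for } x>0,\qquad U(0)=1. \]
It is non-decreasing. For iid $t_n$'s, Lemma 1 of K.B.~Erickson (1973) gives
\begin{equation}\label{renew}
   \sum_{n=0}^\infty\PP(T_n\le x)\le2U(x).
\end{equation}
One of the implications below requires a constant $\kappa\in(0,1]$ such that
\begin{equation}\label{kappa}
   Z_{m,n}\ge\kappa s_m\quad\text{for all } m\le n.
\end{equation}
This holds with $\kappa=1$ when there is no cancellation. It also follows from assumption (AA) of Baccelli and Foss (2004), which covers generalized Jackson networks.

\begin{theorem}\label{thm7}
   Assume A2 and $\E t_1=\infty$.
   \begin{enumerate}[label=\alph*)]
      \item If \eqref{FG} holds, the network is stable.
      \item If the $s_n$'s are iid and \eqref{kappa} holds, then the network is stable if and only if \eqref{FG} holds.
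      \item If the network is stable, then $U(Z_{-n,0})/n\to0$ a.s.
      \item If the $t_n$'s are iid, then the network is stable if and only if $U(Z_{-n,0})/n\to0$ a.s.
   \end{enumerate}
\end{theorem}

\begin{proof}
   For a), put $s_k'=s_kI(s_k>M)$. Condition on the arrivals, and apply part a) of Theorem~\ref{thm6} to the $s_k'$'s with $\epsilon=1$. By stationarity, the unconditional probability that customer $j$ waits increases, as $j\to\infty$, to the left side of the next display. Dividing by $n$ and letting $n\to\infty$, we find that
   \[ \PP\Big(\sum_{k=1}^ms_{-k}'>2\tT_m\ \text{for some } m\ge1\Big)\le36\,\E\min\Big(1,\sum_{k=1}^\infty\bar F(\max(M,\tT_k))\Big). \]
   By \eqref{FG} and dominated convergence, the right side is less than $1$ for large $M$. With positive probability, then,
   \[ Z_{-n,0}\le s_0+\cdots+s_{-n}\le s_0+Mn+2\tT_n\quad\text{for all } n. \]
   So $\rho\le2$, and Theorem~\ref{thm4} gives $\rho=0$ and stability.

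   For b), suppose that the series in \eqref{FG} diverges with positive probability. Conditionally on the arrivals, the second Borel--Cantelli lemma shows that $s_{-n}>\tT_n$ infinitely often on that event. Hence $\rho\ge\kappa$, and the network is unstable by Theorem~\ref{thm4}.

   For c), suppose that for some $\delta>0$, with positive probability, $U(\tZ(0,n])>\delta n$ for infinitely many $n$. Fix such a realization of the marks and a large such $n$. Put $x=\tZ(0,n]>0$ and $k=\lfloor\delta n/2\rfloor$. Then
   \[ \PP(\tT_k\ge x)\le\frac{\E\min(\tT_k,x)}{x}\le\frac{k}{U(x)}\le\frac12. \]
   So, with conditional probability at least $1/2$, we have $\tZ(0,n]>\tT(0,\delta n/2]$ infinitely often. Alternative (i) of Theorem~\ref{thm3} fails, so $\rho=\infty$ and the network is unstable.

   It remains to prove sufficiency in d). We pass to an induced sequence, in the spirit of J.~Aaronson (1981). For $K$ large, the events
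   \[ A_i=\{U(\tZ(i,i+k])\le Kk\ \text{for all } k\ge1\} \]
   have positive probability. Let $\tau_i=\min\{k\ge1:A_{i+k}\text{ occurs}\}$ and $\sigma_i=\tZ(i,i+\tau_i]\,I(A_i)$. Kac's formula states that $\E\tau_0I(A_0)=1$, so $\E U(\sigma_0)\le1+K$.

   The $\sigma_i$'s form a stationary sequence that depends only on the marks. By \eqref{renew},
   \[ \sum_{n=1}^\infty\PP(\sigma_0>\tT_n)\le2\,\E U(\sigma_0)<\infty. \]
   Thus a) applies to the single server queue in which customer $-i$ has service time $\sigma_i$. By Theorem~\ref{thm4}, $(\sigma_0+\cdots+\sigma_n)/\tT_n\to0$ a.s. If $i_0$ is the first index $i\ge0$ at which $A_i$ occurs, then subadditivity and monotonicity in the right endpoint give
   \[ Z_{-n,0}=\tZ(0,n+1]\le\tZ(0,i_0]+\sigma_0+\cdots+\sigma_n. \]
   Hence $\rho=0$.
\end{proof}

\begin{remark}
   Theorem~\ref{thm7} shows how far marginal distributions determine stability under A2 with $\E t_1=\infty$. Let $J_+=\E U(s_0)$ be Erickson's integral. For renewal arrivals, $J_+<\infty$ is sufficient for stability whatever the dependence among the marks, by a) and \eqref{renew}. For iid $s_n$'s satisfying \eqref{kappa}, it is necessary whatever the dependence among the inter-arrival times. Indeed, c) gives $\kappa U(s_{-n})\le U(\kappa s_{-n})=o(n)$, and the Borel--Cantelli lemma applies. When both sequences are iid, we recover the criterion $J_+<\infty$, which in that case also follows from the work of Kesten and Erickson.
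\end{remark}

When the service times are dependent, the number of servers can matter, and part d) still gives the exact answer.

\begin{example}
   Let the $t_n$'s be iid with $\PP(t_1>x)\sim x^{-\beta}$, where $0<\beta<1$, so that $U(x)\sim(1-\beta)x^\beta$. Independently of the arrivals, divide the customers into runs by a stationary renewal sequence whose spacing $L$ satisfies $\PP(L>x)\sim x^{-\alpha}$, where $\alpha>1$. Each customer in a run of length $L$ has service time $L^a$, where $a>0$.

   Let $L_1,L_2,\dots$ be the lengths of the runs preceding that of customer $0$, and note that $L_1+\cdots+L_k\sim k\,\E L$. By d), the infinite server queue is stable if and only if $\max_{i\le k}L_i^{a\beta}=o(k)$ a.s., that is, if and only if $a\beta<\alpha$. The single server queue is stable if and only if $(\sum_{i\le k}L_i^{a+1})^\beta=o(k)$ a.s. By the Marcinkiewicz--Zygmund strong law, this means $a\beta+\beta<\alpha$. The marginal condition $J_+<\infty$ reads $a\beta+1<\alpha$, and is strictly stronger than both.
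\end{example}

For iid service times and an independent ergodic arrival stream with $\E t_1=\infty$, however, one server of any speed is stable exactly when infinitely many are. Theorem~\ref{thm5} further divides the unstable case into null recurrence and transience when the number of servers is finite. That finer question for the infinite server queue is not addressed here.

\end{document}
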